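# Learning Latent-Variable PCFGs from Polylogarithmically Many Trees under Spectral, Locality and Moment Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a polynomial-time algorithm that learns a latent-variable PCFG in total variation from a number of skeletal trees that is polylogarithmic in the expected tree size. The bound of Cohen et al. (2014) is quadratic in tree size. We assume their singular value condition, with moments averaged over all nodes. We also assume that the features have bounded range and that non-terminal counts have bounded relative second moments. Rule probabilities may be zero, and no mixing is required. The output is not itself a PCFG, but it supports efficient evaluation and sampling. For stationary hidden Markov models satisfying the singular value condition, the number of observed symbols needed to learn sequences of length $N$ falls from quadratic to nearly linear in $N$.

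**Keywords:** latent-variable PCFGs, spectral learning, sample complexity, tree contraction

## 1. Introduction

A latent-variable PCFG (L-PCFG) uses the same parameters at every node of a tree. Large trees are therefore harder to model accurately, but each of them also carries more information. For maximum likelihood these two effects largely cancel. Spectral algorithms replace likelihood maximization by a tractable computation, and their known guarantees lose this cancellation.

Cohen et al. (2014) learn the probabilities of trees with $N$ binary rules from a sample whose size is proportional to $N^2/\gamma^2$, where $\gamma$ is the smallest binary rule probability. Their analysis uses one node per training tree. They suggest that using all nodes should be better, and leave open how much better.

The usual perturbation argument gives only part of the answer. With $M$ trees of expected size $L$, one can hope for parameter errors of order $(ML)^{-1/2}$. When some probabilities vanish, a parameter error can be magnified $L$ times in the distribution over trees. This argument therefore still asks for about $L$ trees, and $L$ can be exponential in the size of the grammar.

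We show that polylogarithmically many trees suffice. For a grammar with $P$ parameters, our algorithm runs in polynomial time and reaches $\ell_1$ error $\epsilon$, with probability $1-\delta$, from

$$O\Big(\frac{P\log(2/\delta)}{\epsilon^2}\Big)+\frac{\Gamma^{O(1)}}{\epsilon}\log^4\frac{L}{\epsilon\delta}$$

trees. The quantity $\Gamma$ collects the dimensions of the grammar and our three assumptions. It contains $1/\sigma$ for a singular value $\sigma$, a factor $2^r$ for features of range $r$, and the relative second moment $\kappa$ of the non-terminal counts. Theorem 8 is the precise statement.

The proof has three parts:

- *A multiscale tensor form.* Section 6 cuts every tree into nested pieces at logarithmically many scales. Theorem 3 shows that errors do not compound across scales.
- *Observable forms for large pieces.* Section 7 estimates the tensors of these pieces. Theorem 4 shows that the accuracy improves with the number of pieces per tree.
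- *Linearizing at every scale.* Section 8 uses the estimates to build a linear space of dimension at most $P+1$ that nearly contains the target distribution. A projection onto this space finishes the job.

## 2. Related Work

Mossel and Roch (2006) and Hsu et al. (2009) gave polynomial-time algorithms for nonsingular hidden Markov models (HMMs). The bound of Hsu et al. for sequences of length $N$ uses a number of observation triples that is quadratic in $N$. Foster et al. (2012) gave a reduced tensor form, and Bailly et al. (2010) and Cohen et al. (2014) treated trees. The last paper is the closest to ours, and we use its observable representation. Its theorem allows arbitrary features and has much smaller exponents in the parameters other than tree size. Tran et al. (2016) improve the statistical efficiency of spectral estimators by M-estimation.

Likelihood-based methods can avoid a polynomial dependence on length. Foster et al. (2024) show this for imitation learning. Han et al. (2024) obtain optimal prediction rates for HMMs without mixing, in time that is polynomial when the numbers of states and symbols are fixed. For growing model size, and without positivity or mixing assumptions, we know of no earlier polynomial-time learner whose number of samples is subpolynomial in the length, even for HMMs.

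We borrow several ideas. Our decomposition is a weighted form of tree contraction (Miller and Reif, 1985; Gazit et al., 1988). Linearizing a long computation around separate estimates of its intermediate values is the principle of multiple shooting (Bock and Plitt, 1984). The last step resembles Le Cam's one-step estimator. Hefny et al. (2015) interpret spectral learning as instrumental-variable regression. We use the change of density of Lewis (1978) and the algorithms of Cohen and Peng (2015). Bhattacharyya et al. (2026) use domain reduction to estimate total variation distances, including between weighted tree automata, and Appendix D follows the same approach.

## 3. Notation

For a tensor or a function, $\|\cdot\|_1$ is the sum of absolute values. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the operator norm of a matrix, $\|\cdot\|_F$ is the Frobenius norm, and $\sigma_k$ is the $k$th largest singular value. We identify a node with its address, the path leading to it from the root.

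We use the standard *median trick*. Suppose each of $k$ independent estimates is within distance $x$ of a target with probability at least $3/4$. Select the estimate that is the center of the smallest ball containing a majority of the estimates. It is within $3x$ of the target with probability at least $1-e^{-k/8}$.

Running times count operations on real numbers and evaluations of features. SVDs are treated as exact.

## 4. L-PCFGs

### 4.1 Basic Definitions

The set $\mathcal N$ of non-terminals, or *labels*, is split into in-terminals and pre-terminals. Label $a$ has $m_a\le m$ hidden states, and there are $n$ words. The root receives an in-terminal $a$ and a state $h$ with probability $\pi(a,h)$. In-terminals expand by rules $a(h)\to b(h_1)\,c(h_2)$, and pre-terminals by rules $a(h)\to x$. Each choice depends only on the label and state being expanded. Let $P$ be the total number of root and rule parameters.

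A *skeletal tree* $t$ is a derivation with its states erased, and $p(t)$ is its probability. Let $N_a$ be the number of nodes labeled $a$. We assume $0<\mathbf E N_a<\infty$ and put

$$L=\sum_a \mathbf E N_a,\qquad \kappa=\max_a\frac{\mathbf E[N_a^2]}{(\mathbf E N_a)^2}.$$

The value of $\kappa$ can stay bounded as $L$ grows. It equals 1 for complete binary trees with one label per level. It is at most 2 for the HMMs of Corollary 9. It is $O(1)$ for the branching grammar with rules $S\to SS$, $S\to EE$ and $S\to SE$, of probabilities $1/N$, $2/N$ and $1-3/N$, where $E$ is a pre-terminal.

### 4.2 Conditions on the Features

A node $v$ has an inside tree $t_v$ and an outside tree $o_v$. We are given vector-valued features $\phi(t_v)$ and $\psi(o_v)$ of norm at most 1. Define

$$\Omega^a=\frac1{\mathbf E N_a}\,\mathbf E\sum_{v\text{ labeled }a}\phi(t_v)\psi(o_v)^\top .$$

**Condition 1** *For every label $a$, $\sigma_{m_a}(\Omega^a)\ge\sigma>0$.*

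**Condition 2** *The feature $\phi(t_v)$ is determined by the rules at depth at most $r$ in $t_v$. The feature $\psi(o_v)$ is determined by the rules that precede $v$ in preorder, together with the rules of $o_v$ within distance $r$ of $v$.*

Outside features may thus read the entire left context. Cohen et al. define $\Omega^a$ using one uniformly chosen node per tree. That weights each node by the reciprocal of the tree size, which couples its inside and outside trees. Our definition avoids this coupling. The two agree when all trees have the same size.

Set $\Gamma=|\mathcal N|\,m\,n\,\kappa\,2^r/\sigma$. We write $x\lesssim y$ if $x\le\Gamma^{O(1)}y$, with an absolute constant in the exponent. The hidden factor never depends on $L$, $\epsilon$, $\delta$ or the scale.

### 4.3 Preliminary Estimates

**Lemma 1** *Assume Condition 1. From $O(\kappa\sigma^{-2}\log(|\mathcal N|/\delta))$ trees one can compute, with probability at least $1-\delta/4$, the following for every $a$:*

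- *a power of two $c_a\in[\mathbf E N_a/4,\,4\mathbf E N_a]$;*
- *matrices $U^a,V^a$ with $m_a$ orthonormal columns such that $\Sigma^a=(U^a)^\top\Omega^aV^a$ has $\sigma_{m_a}(\Sigma^a)\ge\sigma/2$.*

*Proof:* Averages over $M$ trees of $N_a/\mathbf E N_a$ and of $\sum_{v\text{ labeled }a}\phi\psi^\top/\mathbf E N_a$ have mean squared error at most $\kappa/M$. Chebyshev's inequality and the median trick give $\mathbf E N_a$ within a factor 2. They also give a positive multiple of a matrix within $\sigma/4$ of $\Omega^a$. Take its leading singular vectors and apply Weyl's inequality twice. ■

From now on we assume that this step succeeds. For $v$ labeled $a$, put $Y_v=(U^a)^\top\phi(t_v)$ and $Z_v=(V^a)^\top\psi(o_v)$. Let $G^a$ have columns $\mathbf E[Y_v\mid a,h]$. Let $\mu_{a,h}$ be the expected number of nodes with label $a$ and state $h$.

The inside and outside of a node are independent given its label and state. Hence $\Sigma^a=G^a(K^a)^\top$, where column $h$ of $K^a$ has norm at most $\mu_{a,h}/\mathbf E N_a$. Since $\|G^a\|\le\sqrt m$ and $\|K^a\|\le1$, the bound on $\sigma_{m_a}(\Sigma^a)$ gives

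$$\|G^a\|,\ \|(G^a)^{-1}\|\lesssim1,\qquad c_a\lesssim\mu_{a,h}\le4c_a. \tag{1}$$

We add above the root a node $\top$ with one state, whose unary rules have probabilities $\pi$. For this node, $c,\mu,Y,Z$ and $G$ all equal 1.

## 5. Roadmap

An informal calculation for an HMM shows the idea. Each string $w$ has a matrix $C_w$, and $C_{ww'}=C_wC_{w'}$. Suppose that on strings of length $\ell$ the function $w\mapsto C_w$ lies near a known affine family with $P$ parameters. The sample contains about $ML/\ell$ disjoint blocks of that length. We can therefore hope to fit an estimate $\hat C$ with error about $\sqrt{\ell/(ML)}$. Now write

$$C_wC_{w'}=\big[\hat C_wC_{w'}+C_w\hat C_{w'}-\hat C_w\hat C_{w'}\big]+(C_w-\hat C_w)(C_{w'}-\hat C_{w'}).$$

The bracket is affine in $C$, so it gives a family for length $2\ell$ with the same $P$ parameters. The remaining term has size about $\ell/(ML)$ and is used about $L/\ell$ times per sequence. Dropping it costs about $1/M$, whatever the values of $\ell$ and $L$.

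Trees add a difficulty. A balanced decomposition must look at subtree sizes, and conditioning on those sizes can destroy the rank of the feature moments. Section 6 therefore defines pieces by a rule that reads only the piece itself. Section 7 then counts every occurrence of a piece, with a suitable weight, whether or not the decomposition of the observed tree uses it. Section 8 assembles the algorithm.

## 6. A Multiscale Tensor Form

### 6.1 Fragments

A *fragment* is a partial skeletal derivation. Its unexpanded nodes are its *holes*, and its other nodes form its *body*. A fragment consisting of a single hole is *trivial*. Let $H$ be a set of pairwise incomparable proper descendants of a node $u$ in $t$. Then $t[u,H]$ is the fragment with root $u$ and holes $H$.

The *type* of a fragment $F$ lists its root label $a$ and its hole labels $b_1,\dots,b_s$. Let $T_F[h;h_1,\dots,h_s]$ be the probability that $a(h)$ derives $F$ with these states at the holes. Viewing $T_F$ as a matrix with rows indexed by $h$, define

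$$C_F=(G^a)^{-\top}\,T_F\,(G^{b_1}\otimes\cdots\otimes G^{b_s})^\top .$$

Plugging one fragment into a hole of another contracts the corresponding indices of their $T$ tensors. The same holds for $C$, because the $G$ factors cancel. For a whole tree, $C_t=T_t=p(t)$.

### 6.2 Cuts and Pieces

For $j\ge0$ define

$$\nu_j=2^{-j}\max_{a\in\mathcal N}c_a,\qquad \eta_j(a)=\min(1,\nu_j/c_a),\qquad\eta_j(\top)=0 .$$

A node has the $\eta_j$ value of its label. The *$j$-size* $s_j$ of a set of nodes is the sum of these values, and the $j$-size of a fragment is that of its body. Then

$$\eta_{j+1}\le\eta_j\le2\eta_{j+1},\qquad \mathbf E\,s_j(t)\le4|\mathcal N|\nu_j. \tag{2}$$

For a set of holes, a fragment or a type, $w_j$ denotes the *product* of $\eta_j$ over the holes.

We mark certain nodes of a fragment as *$j$-cuts*. Holes and $\top$ are cuts at every level, and every node is a 0-cut. For $j\ge1$ we work bottom-up. The *$j$-block* of $v$ is the fragment rooted at $v$ whose holes are the topmost $j$-cuts strictly below $v$. Say that $v$ *branches* if it has two children and both their subtrees contain a $j$-cut. Then $v$ is a $j$-cut exactly when

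1. it is a $(j-1)$-cut, and
2. it branches, or its $j$-block has $j$-size at least 1.

A *$j$-piece* is a nontrivial fragment whose root is the only $j$-cut in its body. The 0-pieces are the single rules. A piece is *complete* if it has root $\top$ and no holes, and is *open* otherwise.

**Lemma 2**

1. *Splitting at $j$-cuts is a bijection between nontrivial fragments whose root is a $j$-cut and label-consistent compositions of $j$-pieces. It preserves the cuts at all levels up to $j$.*
2. *A node with $\eta_j=1$ is a $j$-cut. A $j$-piece has at most two holes and $j$-size at most 5.*
3. *A fragment $F$ with at most two holes has at most $2s_j(F)+2$ $j$-cuts in its body. A whole tree has at most $2s_j(t)$ $j$-cuts other than $\top$. Every $(j+1)$-piece consists of at most 22 $j$-pieces.*

*Proof:* See Section A.1. ■

### 6.3 Propagation of Errors

A *level-$j$ array* $A$ assigns to each $j$-piece $F$ a tensor $A_F$ of the same shape as $C_F$. Its norm is

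$$\|A\|_{(j)}=\sum_F c_{\mathrm{root}(F)}\,w_j(F)\,\|A_F\|_1 .$$

We write $\|A\|^\circ_{(j)}$ for the same sum over open pieces only.

Let $\Phi_j(A)$ be the level-$(j+1)$ array whose value at $F$ is the contraction of $A$ over the $j$-pieces of $F$. Thus $\Phi_j$ is a polynomial map of degree at most 22. We denote its derivative by $\Phi_j'$. If $C_j$ is the array of true tensors, then $\Phi_j(C_j)=C_{j+1}$.

**Theorem 3** *Under Condition 1, the following hold for all level-$j$ arrays $A$ and $E$.*

1. $\|C_j\|^\circ_{(j)}\lesssim\nu_j$.
2. *If $\Delta=\|A-C_j\|^\circ_{(j)}\le\nu_j$, then*
$$\|C_{j+1}-\Phi_j(A)-\Phi_j'(A)(C_j-A)\|_{(j+1)}\lesssim\Delta^2/\nu_j,$$
$$\|(\Phi_j'(A)-\Phi_j'(C_j))E\|_{(j+1)}\lesssim\Delta\|E\|_{(j)}/\nu_j .$$
3. *For every $k>j$, $\ \|\Phi_{k-1}'(C_{k-1})\cdots\Phi_j'(C_j)E\|_{(k)}\lesssim\|E\|_{(j)}$.*

*Proof:* See Appendix B. ■

The factor hidden in part 3 does not depend on $k-j$. This is essential, since a loss of even a factor 2 per level would restore a polynomial dependence on $L$.

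## 7. Estimating the Tensors of Pieces

Fix a level $j$ and a type $\tau=(a;b_1,\dots,b_s)$ of open pieces. For a function $g$ from the $j$-pieces of this type to $[-1,1]$, define

$$\theta(g)=w_j(\tau)\sum_Fg(F)\,C_F .$$

For a node $u$ labeled $a$, let

$$R_u=w_j(\tau)\sum_{H}g(t[u,H])\bigotimes_{v\in H}Y_v ,$$

where $H$ ranges over all sets for which $t[u,H]$ is a $j$-piece of type $\tau$. No requirement is placed on the subtrees below $H$. Summing over all nodes labeled $a$ in $M$ independent trees, put

$$\hat\theta(g)=\Big(\sum_uZ_uY_u^\top\Big)^{-1}\sum_uZ_uR_u^\top , \tag{3}$$

or $\hat\theta(g)=0$ if the inverse does not exist.

**Theorem 4** *Assume Conditions 1 and 2, and let $M\ge128\kappa/\sigma^2$. For any fixed $g$, with probability at least $3/4$,*

$$c_a\|\hat\theta(g)-\theta(g)\|_F\lesssim\sqrt{\nu_j/M}.$$

*Proof:* See Appendix C. ■

## 8. The Learning Algorithm

There are exponentially many pieces, so Theorem 4 cannot be applied to each of them separately. We use a few test functions adapted to a linear space.

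Let $\mathcal V$ be a space of real functions on a finite set. A *$\zeta$-frame* for $\mathcal V$ is a vector-valued function $\chi$ whose coordinates form a basis of $\mathcal V$ and for which

$$W=\sum_F\frac{\chi(F)\chi(F)^\top}{\|\chi(F)\|}\quad\text{satisfies}\quad\|W-I\|\le\zeta .$$

Its *test function* is $g=\chi/\|\chi\|$. Both quotients are read as zero where $\chi=0$.

**Lemma 5** *Let $D\ge\max(1,\dim\mathcal V)$ and $\zeta\le1/2$. For any function $x$, any $x^*\in\mathcal V$ and any vector $y$,*

$$\|\langle y,\chi\rangle-x\|_1\le\sqrt D\,\Big(5\|x-x^*\|_1+2\Big\|y-\sum_Fg(F)x(F)\Big\|+4\zeta\|x\|_1\Big).$$

*Proof:* By Cauchy–Schwarz, $\|\langle z,\chi\rangle\|_1\le(z^\top Wz\cdot\operatorname{tr}W)^{1/2}\le2\sqrt D\|z\|$ for every $z$. Write $x^*=\langle y^*,\chi\rangle$. Then $\sum_Fg(F)x^*(F)=Wy^*$, so $\|y^*\|\le2\|x^*\|_1$. It follows that

$$\|y-y^*\|\le\Big\|y-\sum_Fg(F)x(F)\Big\|+\|x-x^*\|_1+2\zeta\|x^*\|_1 .$$

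Take $z=y-y^*$ and use $\|x^*\|_1\le\|x\|_1+\|x-x^*\|_1$. ■

At level $j$, the algorithm in Figure 1 keeps $P+1$ implicitly represented arrays $A_j^0,\dots,A_j^P$. Each tensor entry of each array is a real function on the pieces of a type $\tau$. Let $\mathcal V_{j,\tau}$ be the span of these functions. Its dimension is at most $(P+1)m^3$, and at most $P+1$ for complete pieces.

---

**Inputs:** The labels, words, numbers $m_a$ and features; bounds $\sigma,\kappa,r$; parameters $\epsilon,\delta$; independent skeletal trees.

**(Step 0: Initialization)** Apply Lemma 1. Let $J$ be the least integer with $\nu_J\le\epsilon/(16|\mathcal N|)$. Put $M=\lceil\Gamma^{C_0}J^2/\epsilon\rceil$ for a large absolute constant $C_0$, and $\zeta=1/(M(1+\nu_0))$. Let $A_0^0=0$, and let $A_0^1,\dots,A_0^P$ be the standard basis of the level-0 arrays.

**(Step 1: Fit and Linearize)** For $j=0,\dots,J-1$:

- For each open type $\tau$, compute a $\zeta$-frame $\chi$ for $\mathcal V_{j,\tau}$, with test function $g$.
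- For each coordinate $g_i$, compute $\hat\theta(g_i)$ by Eq. 3. Use the median trick over $O(\log(\Gamma J/\delta))$ fresh batches of $M$ trees.
- For $F$ of type $\tau$, set $\hat C_{j,F}=w_j(\tau)^{-1}\sum_i\chi_i(F)\hat\theta(g_i)$. Set $\hat C_{j,F}=0$ on complete pieces.
- Set
$$A_{j+1}^0=\Phi_j(\hat C_j)+\Phi_j'(\hat C_j)(A_j^0-\hat C_j),\qquad A_{j+1}^i=\Phi_j'(\hat C_j)A_j^i\quad(i\ge1).$$

**(Step 2: Projection)** Compute a $\zeta$-frame $\chi$, with test function $g$, for the space belonging to the complete $J$-pieces. Extend both by zero to all other trees. Let $y$ be the average of $g(t)$ over $O(P\log(2/\delta)/\epsilon^2)$ fresh trees. Return $\hat p(t)=\langle y,\chi(t)\rangle$.

**Figure 1:** The multiscale spectral algorithm.

---

Since $3/(4|\mathcal N|)\le\nu_0\le4L$, we have $J\ge1$ and

$$\nu_J>\frac{\epsilon}{32|\mathcal N|},\qquad 2^J\le\frac{128|\mathcal N|L}{\epsilon}. \tag{4}$$

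**Lemma 6** *With probability at least $1-\delta/4$, all the frames in Figure 1 can be constructed and evaluated in time polynomial in $\Gamma,2^J,1/\zeta$ and $\log(1/\delta)$. If $\hat p\ne0$, one can sample in the same time from a distribution within $\ell_1$ distance $\zeta$ of $|\hat p|/\|\hat p\|_1$.*

**Lemma 7** *Assume Conditions 1 and 2, and that the frames are valid. With probability at least $1-\delta/4$, some affine combination $A_J=A_J^0+\sum_{i\ge1}z_iA_J^i$ satisfies $\|A_J-C_J\|_{(J)}\lesssim J/M$.*

The proofs are in Appendix D and Section E.1. We can now state the main result.

**Theorem 8** *Consider an L-PCFG with $P$ parameters, finite expected size $L$ and finite $\kappa$, with features satisfying Conditions 1 and 2. Let $\Gamma=|\mathcal N|mn\kappa2^r/\sigma$ and $\epsilon,\delta\in(0,1)$. With probability at least $1-\delta$, the algorithm in Figure 1 uses at most*

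$$O\Big(\frac{P\log(2/\delta)}{\epsilon^2}\Big)+\frac{\Gamma^{O(1)}}{\epsilon}\log^4\frac L{\epsilon\delta}$$

*trees and returns a real function $\hat p$ with*

$$\sum_{t}|\hat p(t)-p(t)|\le\epsilon ,$$

*where the sum is over trees of all sizes. Its running time is polynomial in $\Gamma,L,1/\epsilon,\log(1/\delta)$, the feature dimensions and the size of the sample. In polynomial time one can evaluate $\hat p$, and sample from a probability distribution within $\ell_1$ distance $3\epsilon$ of $p$.*

**Corollary 9** *Consider a stationary HMM with $m$ states and $n$ symbols, whose matrix of bigram probabilities has $m$th singular value at least $\sigma$. For $N\ge2$, a sampler for its first $N$ symbols can be learned in polynomial time, to $\ell_1$ error $\epsilon$ and with probability $1-\delta$, from*

$$\mathrm{poly}(m,n,1/\sigma)\,\epsilon^{-2}\log^4(N/(\epsilon\delta))$$

*independent runs. The learner draws the length of each run from a distribution with mean $N+1$.*

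See Section E.2 for the proofs. The total number of observed symbols in the corollary is nearly linear in $N$. A linear number is necessary, because one must distinguish a coin of bias 0 from a coin of bias $1/N$.

## 9. Discussion

Under our conditions, an efficient learner can use the many nodes of a large tree to pay for almost the entire cost of modeling it. The first term of Theorem 8 is the usual parametric rate. The conditioning of the features and the tree size enter only the second term.

The result has three limitations. First, the exponents are large, and we make no claim that the algorithm is practical. Second, $\kappa$ can grow with $L$, as it does for nearly critical grammars whose mean size is dominated by rare trees. The bound is then no longer polylogarithmic. Third, Condition 2 excludes features that read arbitrarily far down or to the right. It is used only in Theorem 4, and we do not know whether it can be removed.

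## Appendix A. Combinatorics of Pieces

### A.1 Proof of Lemma 2

*Part 1.* The status of $v$ at level $i$ depends on its status at level $i-1$, on which child subtrees contain $i$-cuts, and on its $i$-block. Replace the subtree of a $j$-cut by a hole. By induction on $i\le j$, and then bottom-up, none of these data change at any remaining body node. The same holds for the reverse replacement. This proves part 1.

*Part 2.* A node that branches at level $j$ also branches at all lower levels, so by induction it is a $j$-cut. The same induction applies to a node with $\eta_j=1$. In particular, the lowest common ancestor of two $j$-cuts is a $j$-cut. A block therefore has at most one hole under each child of its root, and the block of a non-cut has at most one hole.

We claim that the $j$-block of a node $v$ that is not a $j$-cut has $j$-size less than 2. If $v$ is a $(j-1)$-cut, the size is less than 1 by definition. Otherwise, by induction, its $(j-1)$-block has $(j-1)$-size less than 2. All body nodes of that block have $\eta_{j-1}<1$, so its $j$-size is less than 1. Its hole, if there is one, is either a $j$-cut or has a $j$-block of size less than 1. This proves the claim. A piece thus has size at most $1+2+2$.

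*Part 3.* Non-branching cuts in the body, other than $\top$, have disjoint blocks of size at least 1. There are at most $s_j(F)$ of them. Branching cuts, if any exist, are fewer than the lowest cuts, and each lowest cut is non-branching or a hole. This gives both counts. By Eq. 2, a $(j+1)$-piece has $j$-size at most 10, which gives the bound 22. ■

### A.2 A Packing Lemma

Fix a finite tree $t$ and a level $j$. Call a fragment *$j$-small* if it has $j$-size at most 5 and at most two holes. Define:

- $X(u)$: the set of all nodes, including holes, of $j$-small fragments of $t$ rooted at $u$.
- $X'(x)$: the set of nodes $v\ne x$ such that $x$ and $v$ are both holes of a fragment of $t$ with $j$-size at most 5 and at most three holes.
- $\rho(u)$: the sum of $w_j(H)$ over all $H$ for which $t[u,H]$ is an open $j$-piece.

**Lemma 10**

1. $s_j(X(u))\le32$ *and* $s_j(X'(x))\le69$.
2. $\rho(u)=O(1)$ *and* $\sum_u\rho(u)\le71s_j(t)$.
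3. *The sum of $\rho$ over the body of any $j$-small fragment of $t$ is $O(1)$.*

*Proof:* Call a node *large* if its subtree has size greater than 5, and a *fork* if it has two large children. If $u$ is not large, the bound on $X(u)$ is immediate. Otherwise, let $Q$ be the set of large nodes that lie in the body of some small fragment rooted at $u$.

Every large node of a small fragment has a hole in its subtree. Two forks in one body would give three disjoint large subtrees, and hence three holes. The topmost fork under $u$ is an ancestor of all the others, so $Q$ contains at most one fork. Thus $Q$ is a union of at most two downward paths.

Each path lies in a single body. That body contains all but at most two of the non-large subtrees hanging from the path. The path and these subtrees therefore have size at most 15. The only other nodes of $X(u)$ are large children of $Q$ outside $Q$, and there are at most two of them. Hence $s_j(X(u))\le32$.

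Among the fragments defining $X'(x)$, choose one with the highest root. Any $v\in X'(x)$ lies in its body or in the subtree of one of its holes $v^*\ne x$. In the second case, the fragment witnessing $v\in X'(x)$ passes through $v^*$. Its part below $v^*$ is small, so $v\in X(v^*)$. This gives the bound $5+2\cdot32$.

For part 2, we have $\rho(u)\le1+32+32^2$. A nonempty $H$ is the hole set of at most one piece in $t$. Indeed, with two such pieces, the lower root would be a cut inside the higher piece. The pieces having a given hole $v$ therefore contribute at most $(1+69)\eta_j(v)$. Open pieces without holes are disjoint subtrees of size at least 1, so there are at most $s_j(t)$ of them.

For part 3, let $S$ be the small fragment. A piece rooted in its body has its holes in that body or in $X(v)$ for a hole $v$ of $S$. These nodes have total size at most 69, so pieces with holes contribute at most $69\cdot70$. Of the open pieces without holes, at most five lie in the body of $S$ and at most two contain a hole of $S$. ■

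## Appendix B. Proof of Theorem 3

The change of basis from $T$ to $C$ commutes with every $\Phi_j$. By Eq. 1 it changes norms by a factor $\lesssim1$ in either direction. It therefore suffices to prove the theorem for the arrays $T_j$.

The expected number of occurrences in $t$ of a fragment $F$ with root label $a$ is $\sum_h\mu_{a,h}\|T_F[h;\cdot]\|_1$. By Eq. 1,

$$c_a\|T_F\|_1\lesssim\mathbf E[\text{number of occurrences of }F]. \tag{5}$$

### B.1 Parts 1 and 2

Eq. 5, Lemma 10 and Eq. 2 give $\|T_j\|^\circ_{(j)}\lesssim\mathbf E\sum_u\rho(u)\lesssim\nu_j$. This is part 1.

An *arrangement* of $\ell$ pieces specifies which piece is plugged into which hole. The map $\Phi_j$ is a sum of $O(1)$ multilinear maps, one for each arrangement with $\ell\le22$. The term with $\ell=1$ is linear and does not contribute to part 2. If $\ell\ge2$, all the pieces involved are open.

A node at which two pieces are joined is not a $(j+1)$-cut. By Lemma 2, its label $b$ has $c_b>\nu_{j+1}$, so $c_b\eta_j(b)\ge\nu_j/2$. The product of the norm weights of the $\ell$ pieces of $F$ is

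$$c_{\mathrm{root}(F)}\,w_j(F)\prod_{\text{joins}}c_b\eta_j(b)\ \ge\ c_{\mathrm{root}(F)}\,w_{j+1}(F)\,(\nu_j/2)^{\ell-1}.$$

The $\ell_1$ norm of a contraction is at most the product of the $\ell_1$ norms. The multilinear map therefore sends arrays $B_1,\dots,B_\ell$ to an array of norm at most

$$(2/\nu_j)^{\ell-1}\prod_i\|B_i\|^\circ_{(j)} .$$

Expand the two expressions in part 2 by multilinearity. Every term of the first has at least two factors $A-T_j$. Every term of the second has one factor $E$ and at least one factor $A-T_j$. All further factors have norm $\lesssim\nu_j$. Both bounds follow.

### B.2 Part 3

The product of derivatives is the derivative of the map that contracts each $k$-piece over its $j$-pieces. By the triangle inequality, we may assume that $E$ has a single nonzero entry, equal to 1. Let it be entry $[h;h_1,\dots,h_s]$ at a piece $F_0$ of type $(a;b_1,\dots,b_s)$. Then $\|E\|_{(j)}=c_a\prod_i\eta_j(b_i)$.

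Consider an appearance of $F_0$ among the $j$-pieces of a $k$-piece. It splits the rest of the $k$-piece into an upper fragment $F^\uparrow$ and lower fragments $F_1^\downarrow,\dots,F_s^\downarrow$. Any of these may be trivial, in which case its tensor is the identity. Let $H$ be the holes of $F^\uparrow$ other than the one receiving $F_0$. This appearance contributes at most

$$\Big(c_{\mathrm{root}(F^\uparrow)}\,w_k(H)\,\|T_{F^\uparrow}\|_1\Big)\prod_{i=1}^s\Big(w_k(F_i^\downarrow)\,\|T_{F_i^\downarrow}[h_i;\cdot]\|_1\Big). \tag{6}$$

*The upper factor.* Fix the lower fragments, and sum over all $F^\uparrow$ that complete them and $F_0$ to a $k$-piece. The trivial fragment contributes $m_ac_a$. By Eq. 5, the others contribute

$$\lesssim\mathbf E\sum_{x\text{ labeled }a}\ \sum_{(u,H)}w_k(H),$$

where $t[u,H\cup\{x\}]$ must be such a completion. Given $x$ and $H$, at most one $u$ qualifies. Otherwise the lower root would be a $k$-cut inside the higher completed piece. Moreover $|H|\le2$ and $H\subseteq X'(x)$, taken at level $k$. The inner sum is thus at most $1+69+69^2$, and the upper factor sums to $\lesssim c_a$.

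*The lower factors.* A trivial lower fragment with label $b$ contributes $\eta_k(b)\le\eta_j(b)$. A nontrivial one is $k$-small, and its root is a $j$-cut. Call such a fragment *eligible*, and put

$$\Lambda(b,h')=\sum_{F\text{ eligible with root }b}w_k(F)\,\|T_F[h';\cdot]\|_1 .$$

This is the expectation of $\sum_Hw_k(H)$ over the eligible fragments at the root of a tree grown from $b(h')$. By Lemma 10 it is $O(1)$. In addition,

$$\mu_{b,h'}\Lambda(b,h')\le\mathbf E\sum_{x\ne\top}\ \sum_{H:\ t[x,H]\text{ eligible}}w_k(H).$$

By Lemma 2, the terms with $H=\emptyset$ total at most $2s_j(t)$. For a fixed nonempty $H$, let $x^*$ be the highest eligible root. Every eligible root is a $j$-cut of $t[x^*,H]$, whose $j$-size is at most $5\cdot2^{k-j}$. So there are at most $12\cdot2^{k-j}$ such roots. By the bound on $X'$, the sum of $w_k(H)$ over the nonempty sets that occur is at most $70s_k(t)$. Eq. 2 now gives

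$$\mu_{b,h'}\Lambda(b,h')\lesssim\nu_j+2^{k-j}\nu_k=2\nu_j .$$

With Eq. 1, this shows that $\Lambda(b,h')\lesssim\min(1,\nu_j/c_b)=\eta_j(b)$.

Sum Eq. 6 first over the upper fragment and then over the $s\le2$ lower fragments. The total is $\lesssim c_a\prod_i\eta_j(b_i)$, as required. ■

## Appendix C. Proof of Theorem 4

Write $\theta=\theta(g)$, and note that $\|R_u\|\le\rho(u)$. Subtrees at distinct holes are independent given their labels and states. Hence

$$\mathbf E[R_u\mid a,h]=\theta^\top\mathbf E[Y_u\mid a,h]\quad\text{for every }h. \tag{7}$$

If $a=\top$, the estimator is a sample mean. Its summands have second moment at most $\mathbf E\rho(\top)^2=O(\mathbf E\rho(\top))\lesssim\nu_j$. Chebyshev's inequality finishes this case.

Suppose $a\ne\top$. Lemma 10 gives $\|\theta\|\lesssim\sum_h\mathbf E[\rho(u)\mid a,h]\lesssim1$. Part 1 of Theorem 3 gives $\|\theta\|\lesssim\nu_j/c_a$. Thus $\|\theta\|\lesssim\eta_j(a)$.

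Put $e_u=R_u-\theta^\top Y_u$. At addresses not occupied by a node labeled $a$, set $Z_u=0$ and $e_u=0$. Then $\|e_u\|\lesssim\rho(u)+\eta_j(u)$. By Eq. 7, $e_u$ has mean zero given the state of $u$ and all rules outside $t_u$. We claim that for a single tree,

$$\mathbf E\Big\|\sum_uZ_ue_u^\top\Big\|_F^2\lesssim\nu_j . \tag{8}$$

Expand the left side as $\sum_{u,u'}\mathbf E[\langle Z_u,Z_{u'}\rangle\langle e_u,e_{u'}\rangle]$. The sum converges absolutely because $\mathbf E N_a^2<\infty$. By symmetry, it is enough to treat pairs in which $u'$ equals $u$ or follows it in preorder.

Split $e_u$ into terms $e_{u,\alpha}$. There is one term for each address set $H$, which is zero unless $t[u,H]$ is a piece of type $\tau$. The last term is $-\theta^\top Y_u$. Give each term a *zone*, which is a deterministic set of addresses:

- For $H$, the zone consists of the addresses within distance $r$ of $\{u\}\cup H$, together with the descendants of $u$ outside the subtrees at $H$.
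- For the last term, it consists of the addresses within distance $r$ of $u$.

Suppose $u'$ follows $u$ and lies outside the zone. The subtree at $u'$ contains neither $u$ nor any node preceding $u$. It also misses the zone, which is connected and contains $u$. By Condition 2, both $Z_u$ and $e_{u,\alpha}$ are then determined by rules outside that subtree. So is $Z_{u'}$. Conditioning on these rules and on the state of $u'$ shows that the corresponding expectation is zero.

The left side of Eq. 8 is therefore at most

$$2\,\mathbf E\sum_{u,\alpha}\|e_{u,\alpha}\|\sum_{u'\in\mathrm{zone}(u,\alpha)}\|e_{u'}\| .$$

When $e_{u,\alpha}\ne0$, the nodes of its zone lie in the body of a small fragment, apart from $O(2^r)$ others. By Lemma 10, the inner sum is $\lesssim1$. The remaining sum is $\lesssim\sum_u(\rho(u)+\eta_j(u))\le72s_j(t)$. Eq. 2 proves Eq. 8.

Now let the sums range over all $M$ trees. We have

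$$\hat\theta-\theta=\Big(\sum_uZ_uY_u^\top\Big)^{-1}\sum_uZ_ue_u^\top .$$

The matrix $(M\,\mathbf E N_a)^{-1}\sum_uZ_uY_u^\top$ has mean $(\Sigma^a)^\top$ and mean squared Frobenius error at most $\kappa/M$. With probability at least $7/8$ its error is at most $\sigma/4$. The inverse above then has norm at most $4/(\sigma M\,\mathbf E N_a)$.

The second factor is a sum of $M$ independent terms of mean zero. By Eq. 8, its norm is $\lesssim\sqrt{M\nu_j}$ with probability at least $7/8$. Multiplying the two bounds proves the theorem. ■

## Appendix D. Proof of Lemma 6

We use two results on $\ell_1$ Lewis weights (Cohen and Peng, 2015). Given a finite list of vectors $x_i\in\mathbb R^D$ and $\beta,\delta'\in(0,1)$, one can compute the following in polynomial time.

- **(L1)** With probability $1-\delta'$: weights $\omega_i\ge0$, of which $\mathrm{poly}(D,1/\beta,\log(1/\delta'))$ are nonzero, such that $\sum_i\omega_i|\langle y,x_i\rangle|$ is within a factor $e^{\pm\beta}$ of $\sum_i|\langle y,x_i\rangle|$ for all $y$.
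- **(L2)** If the $x_i$ span $\mathbb R^D$: an invertible $Q$ with $\big\|\sum_i(Qx_i)(Qx_i)^\top/\|Qx_i\|-I\big\|\le\beta$.

*Evaluation.* Let $f_j(F)$ list the entries of $A^0_{j,F},\dots,A^P_{j,F}$. This vector has dimension $D\le(P+1)m^3$. Within a type, we will take $\chi(F)$ to be a linear function of $f_j(F)$, so $\hat C_{j,F}$ is one too. For a fixed arrangement and fixed types, $f_{j+1}(F)$ is then a known multilinear function of the vectors $f_j$ of the pieces of $F$. It can be evaluated by recursion over the levels.

*Classes.* The *class* of a $j$-piece consists of its type and the sum of $1/c_a$ over the labels $a$ of its non-root body nodes. These nodes have $\eta_j=\nu_j/c_a$. The sum is thus a multiple of $1/\nu_0$ that is at most $5/\nu_j$, so each type has $O(2^j)$ classes.

The class determines the $(j+1)$-size of the piece. Consequently, the arrangement and the classes of some $j$-pieces determine whether their composition is a $(j+1)$-piece, and they determine its class.

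*Coresets.* A *$\beta$-coreset* for a class is a weighted subset that preserves $\sum_F|\langle y,f_j(F)\rangle|$ within a factor $e^{\pm\beta}$ for every $y$. At level 0 we keep all pieces.

Suppose we have $\beta_j$-coresets at level $j$. For each arrangement and each valid choice of classes, form all compositions of coreset elements and multiply their weights. By multilinearity, we can replace the sum over a class by the sum over its coreset, one piece at a time. The compositions therefore form $22\beta_j$-coresets at level $j+1$.

Reducing them with (L1) gives $\beta_{j+1}=22\beta_j+\beta$. Hence $\beta_j\le\beta^*:=23^J\beta$ for all $j\le J$. Any inverse-polynomial value of $\beta^*$ can be reached in time polynomial in $2^J$ and the other parameters. We choose $\delta'$ so that all calls succeed with probability $1-\delta/4$.

*Frames.* Merge the coresets of the classes of one type. A linear form in $f_j$ vanishes on the coreset exactly when it vanishes on the whole type. We can thus select a basis of $\mathcal V_{j,\tau}$. Apply (L2) to the weighted coreset vectors in this basis. The result is a map $\chi$ for which the coreset version $\hat W$ of $W$ satisfies $\|\hat W-I\|\le\zeta/2$.

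To compare $W$ with $\hat W$, fix a unit vector $y$. For $s\in[0,1]$ put $q_s(\chi)=(\|\chi\|^2+s\langle y,\chi\rangle^2)^{1/2}$. A Euclidean norm is a constant times a Gaussian average of absolute values of linear forms. The coreset therefore preserves $\sum_Fq_s(\chi(F))$ within a factor $e^{\pm\beta^*}$. These sums are $O(D)$, since $\operatorname{tr}\hat W\le2D$. Also,

$$\Big|q_s(\chi)-q_0(\chi)-\frac s2\,\frac{\langle y,\chi\rangle^2}{\|\chi\|}\Big|\le\frac{s^2}8\|\chi\| .$$

It follows that $|y^\top(W-\hat W)y|=O(D(\beta^*/s+s))$. Take $s=\sqrt{\beta^*}$, with $\beta^*$ at most a small multiple of $(\zeta/D)^2$. Then $\|W-I\|\le\zeta$.

*Sampling.* We sample recursively from a class, approximately in proportion to $|\langle y,f_j(F)\rangle|$. Level 0 is handled by enumeration.

At level $j+1$, first draw a composition of level-$j$ coreset elements, in proportion to its weight times $|\langle y,f_{j+1}\rangle|$. Then resample its pieces one at a time, each within its class. For each piece use the linear form obtained by fixing the others.

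Suppose the level-$j$ sampler is correct within a factor $e^{\pm\gamma_j}$. Each resampling replaces the coreset measure in one coordinate by counting measure, with distortion at most $e^{\pm(\beta_j+\gamma_j)}$. Including the initial normalization gives $\gamma_{j+1}\le22\gamma_j+44\beta_j$. So $\gamma_J\le2^{O(J)}\beta$, and there are $O(22^J)$ recursive calls.

To sample from $|\hat p|$, first choose a class of complete $J$-pieces in proportion to its coreset mass. A sufficiently small inverse-polynomial $\beta$ gives the stated accuracy. ■

## Appendix E. Proof of the Main Results

### E.1 Proof of Lemma 7

The test functions at level $j$ do not depend on the trees drawn for that level. By the median trick and a union bound, the conclusion of Theorem 4 holds for all estimates with probability at least $1-\delta/4$. Assume this event.

Let $z_1,\dots,z_P$ be the entries of the true level-0 array, and define $A_j=A_j^0+\sum_iz_iA_j^i$. The algorithm does not need to know $z$. By construction, $A_0$ is the true level-0 array and

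$$A_{j+1}=\Phi_j(\hat C_j)+\Phi_j'(\hat C_j)(A_j-\hat C_j).$$

Put $E_j=A_j-C_j$, $\varepsilon_j=\|E_j\|_{(j)}$ and $\Delta_j=\|\hat C_j-C_j\|^\circ_{(j)}$. Below, $B\ge1$ denotes a sufficiently large bound of the form $\Gamma^{O(1)}$.

Apply Lemma 5 to each tensor entry of each open type. Take $x$ to be that entry of $C_j$, and $x^*$ the same entry of $A_j$. Theorem 4 and part 1 of Theorem 3 give $\Delta_j\lesssim\varepsilon_j+\sqrt{\nu_j/M}+\zeta\nu_j$. Since $\zeta\nu_j\le\sqrt{\nu_j/M}$,

$$\Delta_j\le B\big(\varepsilon_j+\sqrt{\nu_j/M}\big). \tag{9}$$

Next, $E_{j+1}=\Phi_j'(C_j)E_j+\xi_j$, where

$$\xi_j=\big(\Phi_j'(\hat C_j)-\Phi_j'(C_j)\big)E_j-\big(C_{j+1}-\Phi_j(\hat C_j)-\Phi_j'(\hat C_j)(C_j-\hat C_j)\big).$$

Since $E_0=0$, parts 3 and 2 of Theorem 3 give

$$\varepsilon_k\le B\sum_{j<k}\|\xi_j\|_{(j+1)},\qquad \|\xi_j\|_{(j+1)}\le\frac{B(\Delta_j\varepsilon_j+\Delta_j^2)}{\nu_j}\quad\text{if }\Delta_j\le\nu_j. \tag{10}$$

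By Eq. 4, the choice of $M$ ensures that $M\ge36B^8J^2/\nu_J$. We prove by induction that $\varepsilon_k\le6B^4J/M$ for all $k\le J$.

If this holds for every $j<k$, then $\varepsilon_j\le\sqrt{\nu_j/M}$ for those $j$. Eq. 9 gives $\Delta_j\le2B\sqrt{\nu_j/M}\le\nu_j$. Eq. 10 then gives $\|\xi_j\|_{(j+1)}\le6B^3/M$, and hence $\varepsilon_k\le6B^4J/M$. ■

### E.2 Proofs of Theorem 8 and Corollary 9

*Proof of Theorem 8:* A tree with $s_J(t)<1$ has no $J$-cut other than $\top$, so it is a complete $J$-piece. By Eq. 2 and Markov's inequality, the remaining trees have total probability at most $\epsilon/4$.

On the complete $J$-pieces, apply Lemma 5 with $D=P+1$, $x=p$ and $x^*=A_J$. These pieces have norm weight 1, so Lemma 7 gives $\|x-x^*\|_1\lesssim J/M$. By the choice of $M$, the first and third terms of Lemma 5 each contribute at most $\epsilon/4$.

For the second term we use Lemma 20 of Cohen et al. (2014). It states that the average of $M'$ independent, identically distributed vectors of norm at most 1 is within $(1+\sqrt{2\log(4/\delta)})/\sqrt{M'}$ of its mean, with probability at least $1-\delta/4$. With $M'=O(P\log(2/\delta)/\epsilon^2)$, the second term contributes at most $\epsilon/4$. Thus $\|\hat p-p\|_1\le\epsilon$.

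The failure probabilities in Lemmas 1, 6 and 7 and in this last step sum to $\delta$. Step 1 uses $O(JM\log(\Gamma J/\delta))$ trees. With Eq. 4 this gives the stated sample size.

Each $R_u$ is a sum over sets of at most two nodes. The running time therefore follows from Lemma 6 and Eq. 4. Finally, $|\hat p|/\|\hat p\|_1$ is within $2\epsilon$ of $p$, and $\zeta\le\epsilon$. Lemma 6 supplies the sampler. ■

*Proof of Corollary 9:* Use one in-terminal $S$ and one pre-terminal $E$, each carrying the state of the HMM. From $S(h)$, draw the next state $h'$. Rewrite as $E(h)\,E(h')$ with probability $1/N$, and as $E(h)\,S(h')$ otherwise. The pre-terminal emits a symbol as the HMM does, and the root state is stationary.

The count $N_S$ is geometric with mean $N$, and $N_E=N_S+1$. So $L=2N+1$ and $\kappa\le2$. The length is independent of the symbols, so one run of a randomly chosen length yields one tree.

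Let $\phi$ indicate the first word under a node. Let $\psi$ indicate the preceding word, with $\psi=0$ if there is none. Condition 2 holds with $r=1$. By stationarity, $\Omega^S$ and $\Omega^E$ equal the bigram matrix multiplied by $(N-1)/N$ and $N/(N+1)$ respectively. Condition 1 therefore holds with $\sigma/2$.

A tree has at least $N$ words with probability at least $1/e$. Apply Theorem 8 with accuracy a small constant times $\epsilon$. Condition its sampler on producing at least $N$ words, and return the first $N$. ■
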